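# Oracle Complexity of Wasserstein Projection Tests: The Cost of Higher-Order Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein projection (WP) test of a moment restriction usually has to be computed numerically. Lin, Blanchet, Glynn and Nguyen reproduce its decision, outside an event of probability $\widetilde O(n^{-1})$, with $O(n\log^3n)$ evaluations of the moment function and its Jacobian. We determine how many evaluations are needed, including the leading constant. Let one call return all derivatives through order $p\ge1$ at one point. Put $\beta_0=0$ and $\beta_k=\frac{p+1}{2}(1+p+\dots+p^{k-1})$. For Gaussian data in a sufficiently large fixed dimension and a class of smooth scalar moment functions, a disagreement probability of $n^{-a}$ with $\beta_{k-1}<a<\beta_k$ costs $(k+o(1))n$ calls. For first-order calls and noninteger $a$, this is $(\lceil a\rceil+o(1))n$. The lower bound covers all adaptive randomized algorithms, and it persists along a subsequence for one fixed moment function. The matching algorithm also handles vector moments. Under the assumptions of Lin et al., it attains their $\widetilde O(n^{-1})$ null guarantee with $(1+o(1))n$ first-order calls and their Bartlett-corrected guarantee with $2n$.

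## 1 Introduction

A moment restriction $\mathbb E[h(X)]=0$ can be tested by asking how far the sample must move to satisfy it. With $\mathbb Q_n$ the empirical law and $\mathbb W$ the quadratic transport cost, the WP test rejects for large values of
$$R_n=\inf\{\mathbb W(\mathbb Q_n,\mathbb P):\mathbb E_{\mathbb P}[h(X)]=0\}.$$
The statistic was introduced to calibrate distributionally robust optimization [2] and is also used in fairness audits [3]. Empirical likelihood needs $h$ only at the $n$ observations. WP needs it at their destinations, which have to be found.

Lin, Blanchet, Glynn and Nguyen [1] developed the higher-order theory of this test. They expand $nR_n$ with remainders $\widetilde O(n^{-1})$ and $\widetilde O(n^{-3/2})$ and derive Bartlett-type corrections. They also give an algorithm that preserves these accuracies with $O(n\log^3n)$ first-order oracle calls [1, Theorem 4.3]. We ask how far this count can be reduced, and how much accuracy a given count can buy.

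Several algorithms exploit the convexity of the transport Lagrangian at small radii [4, 5], and [6] studies oracle-based computation of worst-case expectations. It is classical that a few Newton-type steps reproduce an extremum statistic to higher order [7, 8]. Limits on convergence are known for root finding [9], finite sums [10], higher-order convex optimization [11] and nonlinear systems [12]. We know of no lower bound for reproducing the WP decision. Such a bound must allow the algorithm to average its errors over the sample, and it must detect failures of polynomially small probability.

This paper makes three contributions. Logarithmic factors are suppressed in $\widetilde O(\cdot)$.

1. On a smooth scalar class with Gaussian data in large fixed dimension, we show that $(k-\eta)n$ calls, for any $\eta>0$, cannot reach accuracy $n^{-a}$ when $a>\beta_{k-1}$. This holds for the decision and for the statistic; see Theorem 3.2.
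2. Under derivative bounds, we give an algorithm that reaches accuracy $\widetilde O(n^{-\beta_k})$ with $(k+o(1))n$ calls. On that class the two bounds match; see Theorems 3.1 and 3.3.
3. Under the assumptions of [1], we reduce $O(n\log^3n)$ to $(1+o(1))n$, or to $2n$ with Bartlett correction; see Corollary 3.4.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses methods and scope. The proofs are in the Supplementary Material.

## 2 Testing framework, oracle model, and assumptions

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ and let $h:\mathbb R^d\to\mathbb R^{d_h}$. We use the squared Euclidean cost, to which a Mahalanobis cost reduces by a linear change of variables. Write
$$\bar h=\frac1n\sum_ih(X_i),\qquad \mathcal W_n=\frac1n\sum_ih(X_i)^{\otimes2},\qquad \mathcal V_n=\frac1n\sum_iDh(X_i)Dh(X_i)^\top ,$$
and $q_n=(\bar h^\top\mathcal V_n^{-1}\bar h)^{1/2}$.

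Fix a level $\varrho\in(0,1)$. Let $\hat z$ be the $(1-\varrho)$-quantile of $H^\top\mathcal V_n^{-1}H$ for $H\sim\mathcal N(0,\mathcal W_n)$. The *exact test* rejects when $R_n>\delta:=\hat z/n$. For scalar $h$, $\hat z=\chi^2_{1;1-\varrho}\mathcal W_n/\mathcal V_n$.

### 2.1 Oracle model

**Definition 2.1 (Calls of order $p$).** A call at $x\in\mathbb R^d$ returns $h(x),Dh(x),\dots,D^ph(x)$ exactly. An algorithm is a measurable, possibly randomized rule that sees the sample, makes calls at adaptively chosen points, and returns a decision or a number. Only calls are counted. For a decision rule, $\operatorname{err}_n(h)$ is the probability that it disagrees with the exact test.

The model of [1] is the case $p=1$. Set $\nu_0=0$ and
$$\nu_{k}=1+p\,\nu_{k-1},\qquad \beta_k=\tfrac12(p+1)\nu_k .$$

### 2.2 Assumptions

Derivatives are measured in multilinear operator norm. The algorithm needs the following condition.

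**Assumption 2.2 (Derivative bounds).** The function $h$ is $C^{p+1}$, and $\sup_x\|D^jh(x)\|\le B$ for $2\le j\le p+1$. If $p\ge2$, this also holds for $j=1$.

For $p=1$ this follows from the smoothness and uniform curvature conditions of [1, Section 4]. The lower bound holds on a much smaller class.

**Definition 2.3 (Gaussian class).** Let $X_i\sim\mathcal N(0,I_d)$, and let $s\ge\max\{4,p+1\}$ be an integer. The class $\mathcal C_{d,s}$ consists of the scalar functions $h(x)=x_1+g(x)$ with $g\in C^s$ odd and
$$\|g\|_{C^s}:=\max_{0\le j\le s}\sup_x\|D^jg(x)\|\le\tfrac14 .$$
Let $N_p(n,a)$ be the least call budget for which some algorithm has $\operatorname{err}_n(h)\le n^{-a}$ for all $h\in\mathcal C_{d,s}$.

Oddness makes the null hypothesis true. Every member of the class also satisfies Assumptions 2.4–2.10 and 3.9 of [1]. In particular, the Cramér condition follows from the criterion in [1, Section S2.6], because the density is positive everywhere.

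## 3 Main results

### 3.1 Exact oracle complexity

For $a>\beta_{k-1}$, define
$$d_0=\frac{(\max\{s,\nu_{k-1}+1\}+1)(\beta_{k-1}+3)(2\beta_{k-1}+1)}{\min\{a-\beta_{k-1},\,1/2\}} .$$

**Theorem 3.1 (Leading constant).** Fix integers $p,k\ge1$, an exponent $\beta_{k-1}<a<\beta_k$, and a dimension $d>d_0$. On the class $\mathcal C_{d,s}$,
$$\lim_{n\to\infty}N_p(n,a)/n=k .$$

The cost per observation is therefore a step function of the accuracy exponent. Its first jumps are as follows.

| Information in one call | $\beta_1$ | $\beta_2$ | $\beta_3$ |
|---|---|---|---|
| Through gradients ($p=1$) | $1$ | $2$ | $3$ |
| Through Hessians ($p=2$) | $3/2$ | $9/2$ | $21/2$ |
| Through third derivatives ($p=3$) | $2$ | $8$ | $26$ |

Heuristically, the $k$th call spent on an observation lands at distance about $n^{-\nu_k/2}$ from its destination. Taylor's formula then gives $h$ at the destination with error $n^{-\beta_k}$. The signed root of $nR_n$ adds $n$ such errors and divides by $\sqrt n$. Their common mean can be estimated cheaply, but their fluctuation cannot.

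### 3.2 Lower bound

**Theorem 3.2 (Lower bound for adaptive algorithms).** Fix integers $p,k\ge1$, an exponent $a>\beta_{k-1}$, a dimension $d>d_0$, and $\eta\in(0,1)$. For each $n$, consider any algorithm making at most $(k-\eta)n$ calls of order $p$ on standard Gaussian data.

(i) If it returns a decision, then $\sup_{h\in\mathcal C_{d,s}}\operatorname{err}_n(h)>n^{-a}$ for all large $n$. Moreover, some $h\in\mathcal C_{d,s}$ that does not depend on $n$ satisfies
$$\limsup_{n\to\infty}n^a\operatorname{err}_n(h)=\infty .$$

(ii) If it returns a number $\hat S_n$, then some $h\in\mathcal C_{d,s}$ that does not depend on $n$ satisfies
$$\mathbb P\big(|\hat S_n-nR_n|>n^{-a}\big)\ge\tfrac1{10}\quad\text{for infinitely many }n .$$

The statements for a fixed $h$ matter because the guarantees in [1] are pointwise in $h$.

### 3.3 A matching algorithm

The algorithm starts with displacements $u_{0,i}=0$ and makes $k$ passes.

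- **Pass $j+1$.** Call the oracle at every $X_i+u_{j,i}$. Replace $h$, for observation $i$, by its degree-$p$ Taylor model there. Solve the resulting projection problem, obtaining displacements $u_{j+1}$ and a multiplier $\zeta_{j+1}$.
- **Deterministic output.** Return $R^{(k)}=n^{-1}\sum_i|u_{k,i}|^2$.
- **Sampled output.** Use $m$ further calls to estimate $2\zeta_k^\top n^{-1}\sum_ih(X_i+u_{k,i})$ from the Taylor residuals. Add this estimate to $R^{(k)}$ to get $R^{(k,m)}$.

Section S2 specifies the models and the sampling weights. Each model problem is a convex program and uses no calls.

**Theorem 3.3 (Accuracy after $k$ passes).** Suppose Assumption 2.2 holds and $\mathcal V_n\succeq\ell I$ with $\ell>0$. There are constants $c_0,C>0$, depending only on $(p,k,B,\ell)$, such that for every sample with $q_n\le c_0$,
$$|R^{(k)}-R_n|\le Cq_n^{2\beta_k+1}. \tag{1}$$
For every $\vartheta>0$, with probability at least $1-2e^{-\vartheta}$ over the algorithm's randomness,
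$$|R^{(k,m)}-R_n|\le Cq_n^{2\beta_k+1}\big(q_n+\sqrt{\vartheta/m}\big). \tag{2}$$
The two outputs use $kn$ and $kn+m$ calls, respectively.

### 3.4 Implications for WP-based testing

The first pass yields $\delta$, $q_n$ and $\mathcal V_n$. Let $w$ be the error bound (1) or (2), according to the output used. The *$k$-pass test* applies these rules in order:

1. If $\mathcal V_n$ is singular or $2\delta>c_0^2$, do not reject.
2. If $q_n^2>2\delta$, reject.
3. Otherwise, reject when the output exceeds $\delta+w$.

**Corollary 3.4 (First-order implementation).** Let $p=1$ and assume the uniform curvature condition of [1, Section 4].

(i) Under Assumptions 2.4–2.10 of [1], the sampled one-pass test with $n+\lceil n/\log n\rceil$ calls disagrees with the exact test with probability $\widetilde O(n^{-1})$.

(ii) Suppose $d_h=1$ and the assumptions of [1, Proposition 3.12] hold. With the Bartlett-corrected threshold of that proposition, the deterministic two-pass test uses $2n$ calls. It disagrees with the exact corrected test with probability $\widetilde O(n^{-3/2})$.

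On $\mathcal C_{d,s}$ with $d$ large, Theorem 3.2 shows that reproducing the exact test at these two accuracies requires $(1-o(1))n$ and $(2-o(1))n$ first-order calls.

The results also locate the expansions of [1]. Its Theorems 3.1 and 3.10 are one-pass approximations with $p=2$ and $p=3$, with remainder exponents $1$ and $3/2$. On $\mathcal C_{d,s}$, another $o(n)$ calls raise these exponents to $3/2$ and $2$. Any larger exponent requires $(2-o(1))n$ calls once $d$ is large enough.

## 4 Discussion

### 4.1 Relation to earlier methods

For $p=1$, our passes are the Hasofer–Lind–Rackwitz–Fiessler iteration from structural reliability [13]. Their analysis is in the spirit of [7, 8], and the sampled term uses the Taylor models as control variates. Lemma S.1 uses the convex Lagrangian found in [4, 5, 14], and its radius is that of Polyak's convexity principle [15].

The lower bound borrows two ideas. Independent random bumps go back to Bakhvalov [16]. Gaussian conditioning under adaptive queries, and comparison with Krylov spaces, come from matrix–vector lower bounds [17, 18]. Here the Taylor coefficients of an observation's transport path play the role of the Krylov vectors. A simultaneous perturbation near a positive fraction of the observations then reverses the decision without changing any oracle answer.

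### 4.2 Scope

The lower bound concerns agreement with the uncorrected WP test or statistic. It does not preclude a different, cheaper test with accurate size. At the jump points $a=\beta_k$, our $k$-pass guarantee loses a logarithmic factor, and we do not determine $N_p(n,a)$ there. The value $d_0$ is not optimized. A dimension condition is natural, since in low dimension a smooth $h$ can be interpolated accurately from $o(n)$ values.

## 5 Conclusions

On a smooth Gaussian class in large fixed dimension, and away from the jump points, higher-order accuracy of the WP test costs an integer number of calls per observation to leading order. With first-order calls, each additional pass raises the accuracy exponent by one. With higher-order calls, the exponent grows geometrically. Adaptivity and randomization cannot improve these exponents.

# Supplementary Material

## S1 Notation and a transport lemma

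For $u=(u_1,\dots,u_n)\in(\mathbb R^d)^n$, put $\|u\|^2=n^{-1}\sum_i|u_i|^2$. Given maps $f_i:\mathbb R^d\to\mathbb R^{d_h}$ with $K$-Lipschitz Jacobians, set
$$F(u)=\frac1n\sum_if_i(u_i),\qquad A(u)=DF(u),\qquad \Phi(u)=\|u\|^2+\frac2K|F(u)| .$$
The adjoint is $(A(u)^*\xi)_i=Df_i(u_i)^\top\xi$, so $A$ is $K$-Lipschitz.

Let $R$ be the infimum of $n^{-1}\sum_i\mathbb E|U_i|^2$ over random vectors with $\sum_i\mathbb Ef_i(U_i)=0$. Let $q=\|A(0)^+F(0)\|$, where $+$ denotes the pseudoinverse. For $f_i=h(X_i+\cdot)$ we have $R=R_n$ and $q=q_n$.

**Lemma S.1 (Small projections do not split mass).** Suppose $A(0)A(0)^*\succeq\ell I$. Then $\Phi$ is convex and $\min\Phi\le\min\{R,2q^2\}$. If $\min\Phi\le\ell/(4K^2)$, every minimizer $u$ satisfies
$$F(u)=0,\qquad \|u\|^2=R,\qquad u=-A(u)^*\zeta\ \text{ with }\ |\zeta|\le2\sqrt{R/\ell},$$
and $q\le\frac54\sqrt R$.

*Proof.* For $|\xi|\le1$, the function $v\mapsto|v|^2+2\xi^\top f_i(v)/K$ is convex. Averaging over $i$ and maximizing over $\xi$ shows that $\Phi$ is convex. For feasible $(U_i)$, Jensen's inequality applied to the same functions gives $\Phi((\mathbb EU_i)_i)\le n^{-1}\sum_i\mathbb E|U_i|^2$. Taylor's formula gives $\Phi(-A(0)^+F(0))\le2q^2$.

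Suppose a minimizer has $F(u)\ne0$. Then $Ku=-A(u)^*\xi$ for a unit vector $\xi$, so $K\|u\|\ge\sqrt\ell-K\|u\|$. This forces $\Phi(u)>\ell/(4K^2)$.

Under the stated bound, therefore, $F(u)=0$, and $R\le\|u\|^2=\min\Phi\le R$. Since $\|A(u)^*\xi\|\ge\frac12\sqrt\ell\,|\xi|$ for all $\xi$, the Lagrange multiplier rule gives $\zeta$ and its bound. Finally, $|F(0)+A(0)u|\le KR/2$ implies $q\le\sqrt R+KR/(2\sqrt\ell)\le\frac54\sqrt R$. ∎

## S2 Proof of Theorem 3.3 and Corollary 3.4

Let $f_i=h(X_i+\cdot)$. In pass $j+1$, the model $\hat f_i(v)$ is the degree-$p$ Taylor polynomial of $f_i$ at $u_{j,i}$, with its terms of degree at least two multiplied by $\omega(v-u_{j,i})$. Here $\omega$ is a smooth radial cutoff with fixed profile and compact support, equal to one on the unit ball.

All the $f_i$ and $\hat f_i$ have $K$-Lipschitz Jacobians for some $K=K(p,B)$. The iterate $u_{j+1}$ minimizes the corresponding function $\hat\Phi$, and $\zeta_{j+1}$ is its multiplier from Lemma S.1.

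Take $c_0^2\le\ell/(8K^2)$, to be decreased below. Lemma S.1 gives an exact solution $(u^\star,\zeta^\star)$, with $r:=\|u^\star\|=\sqrt{R_n}\le\sqrt2q_n$. Write $\|u\|_\bullet=\|u\|$ if $p=1$, and $\|u\|_\bullet=\max_i|u_i|$ if $p\ge2$. Put $e_j=\|u_j-u^\star\|_\bullet$. Then $e_0\le Cr$; for $p\ge2$ this follows from $|u_i^\star|\le B|\zeta^\star|$.

**Step 1: contraction.** Suppose $e_j\le Cr$. Taylor's formula gives
$$|\hat F(u^\star)|\le Ce_j^{p+1},\qquad \|D\hat f_i(u_i^\star)-Df_i(u_i^\star)\|\le C|u_{j,i}-u_i^\star|^p .$$
Also $\|\hat A(0)-A(0)\|\le Cr$, because $\hat A(u_j)=A(u_j)$. Since $\hat\Phi(u^\star)\le Cr^2$, Lemma S.1 applies to the model with $\ell/2$ in place of $\ell$. It gives $\hat F(u_{j+1})=0$ and $\|u_{j+1}\|+|\zeta_{j+1}|\le Cr$.

Put $v=u_{j+1}-u^\star$, $\xi=\zeta_{j+1}-\zeta^\star$ and $A_\star=A(u^\star)$. Subtracting the two multiplier equations gives
$$v=-A_\star^*\xi-y,\qquad y=(\hat A(u_{j+1})-A_\star)^*\zeta_{j+1},\qquad \|y\|_\bullet\le Cr(\|v\|_\bullet+e_j^p).$$
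Expanding $\hat F(u_{j+1})=0$ at $u^\star$ gives
$$|A_\star v|\le C(e_j^{p+1}+e_j^p\|v\|+\|v\|^2)\le Cr(\|v\|+e_j^p).$$
Project the equation for $v$ onto the range of $A_\star^*$, whose least singular value is at least $\sqrt\ell/2$. This yields
$$\|A_\star^*\xi\|+|\xi|\le Cr(\|v\|_\bullet+e_j^p).$$
For $p\ge2$ we also have $\|A_\star^*\xi\|_\bullet\le B|\xi|$. In both cases, $\|v\|_\bullet+|\xi|\le Cr(\|v\|_\bullet+e_j^p)$. For small $c_0$ the first term on the right is absorbed. Induction now gives
$$e_j+|\zeta_j-\zeta^\star|\le Cr^{\nu_{j+1}},\qquad 1\le j\le k. \tag{S.1}$$

**Step 2: the value.** Put $b_i=|u_{k,i}-u_{k-1,i}|^{p+1}$ and $\bar b=n^{-1}\sum_ib_i$. Then $\bar b\le Cr^{2\beta_k}$. The residuals $E_i=f_i(u_{k,i})-\hat f_i(u_{k,i})$ of the last model satisfy $|E_i|\le Cb_i$, and their average is $F(u_k)$.

The function $\|u\|^2+2\zeta^{\star\top}F(u)$ has a $C$-Lipschitz gradient. It is stationary at $u^\star$, where it equals $R_n$. Therefore
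$$\big|\,\|u_k\|^2+2\zeta_k^\top F(u_k)-R_n\big|\le Ce_k^2+C|\zeta_k-\zeta^\star|\,\bar b\le Cr^{2\beta_k+2}. \tag{S.2}$$
Here we used $2\nu_{k+1}\ge2\beta_k+2$ and $\nu_{k+1}\ge2$. Since $|\zeta_k^\top F(u_k)|\le Cr^{2\beta_k+1}$, this proves (1).

**Step 3: sampling.** If $\bar b=0$, the correction is zero. Otherwise, draw $m$ independent indices with probabilities $b_i/(n\bar b)$ and average the values $2\bar b\,\zeta_k^\top E_i/b_i$. Each value costs one call, has mean $2\zeta_k^\top F(u_k)$, and is bounded by $Cr^{2\beta_k+1}$. Hoeffding's inequality and (S.2) prove (2). ∎

**Proof of Corollary 3.4.** When $2\delta\le c_0^2$, Lemma S.1 shows that $R_n\le\delta$ implies $q_n^2\le2\delta$. The second rule of the test is thus always correct. Whenever the error bound $w$ holds, disagreement then requires
$$q_n^2\le2\delta\quad\text{and}\quad 0<R_n-\delta\le2w. \tag{S.3}$$

We use two facts from [1, Sections S2.10.5–S2.10.7]. Let $a=1$ in case (i). In case (ii), let $a=3/2$ and let $\hat z$ denote the corrected threshold.

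- Outside an event of probability $O(n^{-a})$, we have $\lambda_{\min}(\mathcal V_n)\ge c$ and $\hat z\le C$.
- For deterministic $b_n\to0$, we have $\mathbb P(0<nR_n-\hat z\le b_n)\le Cb_n+\widetilde O(n^{-a})$.

The constants of Theorem 3.3 can be taken monotone in $\ell$, so the test may use the observed eigenvalue. In case (i), take $m=\lceil n/\log n\rceil$ and $\vartheta=\log n$. Then $nw=O(n^{-1}\log n)$ in (S.3). In case (ii), (1) gives $nw=O(n^{-3/2})$. Both claims follow. ∎

## S3 Proof of Theorem 3.2

### S3.1 Proof roadmap

Step 1 estimates the probability that the statistic lies close to its critical value. Step 2 defines a random moment function. Step 3 finds an unexplored direction near many observations. Step 4 perturbs the function in these directions and measures the effect. Step 5 shows that the original and perturbed functions are comparably likely.

Write $\nu=\nu_{k-1}$ and $\beta=\beta_{k-1}$. Increasing $s$ and decreasing $a$ strengthen the claims. We therefore assume $s\ge\nu+1$ and $a\le\beta+1/2$, which leaves $d_0$ unchanged. Throughout, $n$ is large. Constants do not depend on $n$, on $h\in\mathcal C_{d,s}$, or on the algorithm.

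### S3.2 Step 1: the signed root

For $h\in\mathcal C_{d,s}$, let $F(u)=n^{-1}\sum_ih(X_i+u_i)$ and define
$$\phi(r)=\min_{\|u\|\le r}F(u)\quad(r\ge0),\qquad \phi(r)=\max_{\|u\|\le-r}F(u)\quad(r\le0).$$
The function $F$ is $\frac54$-Lipschitz. Its derivative along a common translation in the first coordinate lies in $[\frac34,\frac54]$. Hence all difference quotients of $\phi$ lie in $[-\frac54,-\frac34]$.

Let $r_*$ be the unique zero of $\phi$, and set $\gamma=\sqrt n\,r_*$ and $Z=\gamma-\sqrt{\hat z}$. For every $r$,
$$r_*-r=\kappa\,\phi(r)\quad\text{for some }\kappa\in[\tfrac45,\tfrac43]. \tag{S.4}$$
In particular $|r_*|\le\frac43|\bar h|$, so $\mathbb E\gamma^2\le C$.

Put $t=n^{-1/2}\sum_iX_{i1}$. Let $X^\circ$ be the sample with its first coordinates centered. Then $t$ is standard normal and independent of $X^\circ$. The event
$$\mathcal A=\Big\{\tfrac12\le\tfrac1n\textstyle\sum_i(X^\circ_{i1})^2\le2,\ \ |t|\le\tfrac12\sqrt n\Big\}$$
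has probability $1-O(e^{-cn})$.

**Lemma S.2 (Two-sided band bounds).** On $\mathcal A$, we have $nR_n=\gamma^2$ and $c\le\hat z\le C$. For $0<b\le1$,
$$\mathbb P(\mathcal A,\ 0<Z\le b)\ge cb,\qquad \mathbb P(\mathcal A,\ |Z|\le b)\le Cb .$$
For a sufficiently large constant $L$, also $\mathbb P(1/L\le\gamma\le L)\ge2/5$.

*Proof.* The least norm of a zero of $F$ is $|r_*|$. On $\mathcal A$ we have $|\bar h|\le3/4$, so $R_n\le r_*^2\le1$. Lemma S.1, with $\ell=9/16$ and $K=1/4$, gives $R_n=r_*^2$. The bounds on $\hat z$ follow from $\sqrt{\mathcal W_n}\in[0.45,1.75]$ and $\sqrt{\mathcal V_n}\in[\frac34,\frac54]$.

Fix $X^\circ$ and vary $t$. For each $r$, the quantity $\sqrt n\,\phi(r)$ increases at a rate in $[\frac34,\frac54]$. By (S.4), $\gamma$ has difference quotients in $[\frac35,\frac53]$. On $\mathcal A$, the quantities $\sqrt{\mathcal W_n}$, $\sqrt{\mathcal V_n}$ and $\sqrt{\hat z}$ are $Cn^{-1/2}$-Lipschitz in $t$. So $Z(t)$ has difference quotients in $[\frac12,2]$, which proves the upper band bound.

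On $\mathcal A$ we have $|Z(0)|\le|\gamma|+C+2|t|$. By Chebyshev's inequality, with probability at least $1/2$, the centered sample satisfies its condition in $\mathcal A$ and $|Z(0)|\le C$. For each such $X^\circ$, the set $\{t:0<Z(t)\le b\}$ contains an interval of length $b/2$ within a fixed bounded range. This proves the lower band bound.

Finally, negating the sample negates $\gamma$ and preserves $\hat z$. The last claim follows from this symmetry and the bounds $\mathbb P(|\gamma|<1/L)\le C/L$ and $\mathbb P(|\gamma|>L)\le C/L^2$. ∎

Enlarge $L$ so that $0<Z\le1$ implies $1/L\le\gamma\le L$ on $\mathcal A$.

### S3.3 Step 2: a random moment function

Set
$$\Delta=n^{-(\beta+3)/d},\qquad \varepsilon=\Delta^{s+1},\qquad b=\frac{\varepsilon^{2\beta+1}n^{-\beta}}{\log n}.$$
Since $d>d_0$ and $k-1\le\nu\le\beta$,
$$n^ab\to\infty,\qquad \sqrt n\,\Delta\to\infty,\qquad \sqrt n\,\varepsilon^\nu\to\infty,\qquad d>\nu+k. \tag{S.5}$$

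Fix an even function $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ that equals one near a closed centered cube $Q_0$ of volume $1-\eta/(8k)$. Consider the open cubes $Q$ of the grid $\Delta\mathbb Z^d$ that lie in $[-\log n,\log n]^d$, with centers $x_Q$. For $x\in Q$, write $\tilde x=(1,x-x_Q)\in\mathbb R^{d+1}$. Let $\mathbf e=(1,0,\dots,0)$. Identify $\mathbb R^d$ with $\mathbf e^\perp$, and let $\Pi$ be the orthogonal projection onto it.

For each cube in $\{x_1>0\}$, draw an independent symmetric $(p+1)$-linear form $T_Q$ on $\mathbb R^{d+1}$, standard Gaussian for the Frobenius inner product. Define
$$g_T(x)=\varepsilon\,\chi\big((x-x_Q)/\Delta\big)\,T_Q[\tilde x,\dots,\tilde x],\qquad x\in Q. \tag{S.6}$$
Extend $g_T$ oddly to the cubes $-Q$, and by zero elsewhere. Then (S.6) also holds on $-Q$, with a tensor $T_{-Q}$ that is an isometric image of $T_Q$. We call $Q\cup(-Q)$ a *cell*. Each cell carries one independent tensor.

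Fix any odd $h_0$ with $\|h_0-x_1\|_{C^s}\le1/8$, and put $h_T=h_0+g_T$. On the event $\mathcal M=\{\max_Q\|T_Q\|\le2\log n\}$,
$$\|g_T\|_{C^s}\le C\Delta\log n\to0, \tag{S.7}$$
so $h_T\in\mathcal C_{d,s}$.

Call an observation *central* if it lies in some $x_Q+\Delta Q_0$. The following statements hold together with probability $1-O(n^{-\beta-1})$.

- **(G1)** Every $\|T_Q\|$ is at most $\log n$. This follows from a Gaussian tail bound and a union bound over polynomially many cells.
- **(G2)** No cell contains two observations. The failure probability is at most $Cn^2\Delta^d$.
- **(G3)** At most $\eta n/(4k)$ observations are not central. The probability of being central tends to the volume of $Q_0$, so Hoeffding's inequality applies.

### S3.4 Step 3: unexplored directions

Condition on a sample satisfying (G2) and on the algorithm's random seed. We reveal more information than the oracle provides.

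To *reveal $T$ on a subspace $S$* means to disclose $T[v,\cdot,\dots,\cdot]$ for all $v\in S$. This is the orthogonal projection of $T$ onto the complement of $\operatorname{Sym}^{p+1}(S^\perp)$. Suppose that the subspaces increase and that each is determined by earlier disclosures. Successive Gaussian conditioning then shows that the restrictions to the unrevealed spaces $S^\perp$ remain standard Gaussian, independently across cells.

If $\tilde x\in S$, the revealed information answers a call at $x$. Indeed, every derivative of (S.6) of order at most $p$ leaves at least one argument of $T$ equal to $\tilde x$.

**The transport path.** Fix a central observation $X_i$, and let $T$ be the tensor of its cube. Consider the equation
$$y=X_i-\zeta\nabla h_T(y). \tag{S.8}$$
Matching powers of $\zeta$ in $\tilde y=c_0+c_1\zeta+\cdots$ gives $c_0=\tilde X_i$ and, for $1\le l\le\nu$,
$$c_l=B_l(c_1,\dots,c_{l-1})-(p+1)\varepsilon\,\Pi\!\!\sum_{l_1+\dots+l_p=l-1}\!\!T[c_{l_1},\dots,c_{l_p},\cdot]. \tag{S.9}$$
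The polynomial $B_l$ is determined by the derivatives of $h_0$ at $X_i$.

On $\mathcal M$, every solution of (S.8) with $0<\zeta\le Cn^{-1/2}$ satisfies
$$\tilde y=\sum_{l=0}^{\nu}c_l\zeta^l+O(\zeta^{\nu+1}). \tag{S.10}$$
To see this, start from $y-X_i=O(\zeta)$ and substitute repeatedly into (S.8). Each substitution gains one power of $\zeta$. The constants are uniform because the derivatives of $h_T$ of orders $1$ to $\nu+1$ are bounded.

**The disclosure rule.** Disclose at the outset every tensor whose cell has no central observation. A call in the cell of a central observation is a *visit* to that observation. By oddness, we may assume that the call lies in the observation's own cube.

For each central observation, start with $S_0=\{0\}$. At its $j$th visit, made at a point $x$ with $j\le k-1$, reveal $T$ on
$$S_j=S_{j-1}+\operatorname{span}\{\mathbf e,\ \tilde x,\ c_l\ (l<\nu_j)\}.$$
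At a $k$th visit, disclose all of $T$. After the algorithm stops, add dummy visits at $X_i$ until every central observation has at least $k-1$ visits.

We check that $S_j$ is known before the $j$th disclosure. If $1\le l<\nu_j$, the indices in (S.9) sum to less than $p\nu_{j-1}$. One of them is then less than $\nu_{j-1}$, so the corresponding argument lies in $S_{j-1}$. By induction on $l$, the vector $c_l$ is already known.

**The first coefficient outside $S_j$.** Let $v_j$ be the projection of $c_{\nu_j}$ onto $S_j^\perp$. For $l=\nu_j$ with $j\ge1$, the only term of (S.9) not covered by the preceding argument has all indices equal to $\nu_{j-1}$. By multilinearity,
$$c_{\nu_j}=(\text{a known vector})-(p+1)\varepsilon\,\Pi\,T[v_{j-1},\dots,v_{j-1},\cdot].$$
Here $v_{j-1}\in S_j\cap S_{j-1}^\perp$. Thus $c_{\nu_j}$ becomes known at the $j$th disclosure.

Before that disclosure, choose a unit vector $v\in S_j^\perp$. One exists because $\dim S_j\le\nu+k$. Conditionally on the past, $v^\top v_j=v^\top c_{\nu_j}$ is normal with standard deviation $\sqrt{p+1}\,\varepsilon|v_{j-1}|^p$.

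Put $\lambda=\eta/(8k^2)$, and call the visit *bad* if $|v_j|<\lambda\varepsilon|v_{j-1}|^p$. Each of these at most $kn$ visits is bad with conditional probability at most $\lambda$. By Azuma's inequality, the following holds with probability $1-O(e^{-cn})$.

- **(G4)** At most $\eta n/(4k)$ visits are bad.

Let $I$ index the central observations that the algorithm visited at most $k-1$ times and that have no bad visit. The budget allows at most $(1-\eta/k)n$ observations to receive $k$ visits. Hence (G3) and (G4) imply
$$|I|\ge\eta n/(2k).$$

For $i\in I$, we have $|v_0|\ge1$ and therefore $|v_{k-1}|\ge\theta:=(\lambda\varepsilon)^\nu$. Define $w_i=\theta\,v_{k-1}/|v_{k-1}|^2$. Then
$$|w_i|\le1,\qquad w_i\perp S_{k-1},\qquad w_i^\top c_l=0\ \ (l<\nu),\qquad w_i^\top c_\nu=\theta. \tag{S.11}$$
This includes $k=1$, where $\nu=0$ and $\theta=1$. If (G2) fails, set $I=\emptyset$.

### S3.5 Step 4: an invisible perturbation

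Let $\sigma=1/(\sqrt n\log n)$. Obtain $T'$ from $T$ by subtracting $\sigma w_i^{\otimes(p+1)}$ from the tensor of each observation $i\in I$, keeping the odd extension. Primes denote quantities computed from $h_{T'}$.

By (S.11), no disclosed value changes. The algorithm's output, the set $I$, the vectors $w_i$, and the coefficients $c_0,\dots,c_\nu$ for $i\in I$ are therefore the same under $T$ and $T'$.

**Lemma S.3 (Effect on the statistic).** Suppose $\mathcal A$ and (G1)–(G4) hold, and $1/L\le\gamma\le L$. Then $T'\in\mathcal M$, $\gamma'>0$, and
$$C_1^{-1}b\le\gamma-\gamma'\le C_1b,\qquad |\sqrt{\hat z}-\sqrt{\hat z'}|=o(b),$$
for a constant $C_1\ge1$.

*Proof.* Each tensor changes by at most $\sigma$, so $T'\in\mathcal M$. Since $\sup|h_T-h_{T'}|\le C\varepsilon\sigma$, equation (S.4) gives $|\gamma-\gamma'|\le C\sqrt n\,\varepsilon\sigma\to0$.

Let $u$ minimize $F$ on the ball of radius $r_*$, so that $F(u)=0$. The gradient of $F$ never vanishes. The optimality conditions therefore give $\|u\|=r_*$ and show that each $y_i=X_i+u_i$ solves (S.8), with a common $\zeta>0$. Since $|\nabla h_T|\in[\frac34,\frac54]$, we get $\zeta\asymp n^{-1/2}$ and $\max_i|u_i|\le Cn^{-1/2}$.

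These displacements are $o(\Delta)$. So a central observation stays where its cutoff equals one, and no observation enters the support of another cube's cutoff.

By (S.5), (S.10) and (S.11), $w_i^\top\tilde y_i=\theta\zeta^\nu(1+o(1))$ uniformly over $i\in I$. Hence
$$\sqrt n\,\big(F(u)-F'(u)\big)=\frac{\varepsilon\sigma}{\sqrt n}\sum_{i\in I}(w_i^\top\tilde y_i)^{p+1}\asymp\frac{\varepsilon\,\theta^{p+1}n^{-\beta}}{\log n}\asymp b .$$
Thus $\sqrt n\,\phi'(r_*)\le-cb$, and (S.4) gives the lower bound on $\gamma-\gamma'$.

The same calculation applies at the minimizer $u'$ for $h_{T'}$, because $c_0,\dots,c_\nu$ are unchanged. It gives $\sqrt n\,\phi(r_*')\le\sqrt n\,F(u')\le Cb$, and hence the upper bound.

If $k\ge2$, then $w_i^\top\tilde X_i=0$. Values and gradients at all observations are unchanged, so $\hat z'=\hat z$. If $k=1$, they change by at most $C\varepsilon\sigma=Cb/\sqrt n$, and so does $\sqrt{\hat z}$. ∎

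### S3.6 Step 5: change of measure

Given the sample, the seed and all disclosures, the unrevealed tensor coordinates form a standard Gaussian vector $\xi$. Passing from $T$ to $T'$ subtracts a known vector $\mu$ with $|\mu|\le\sigma\sqrt n=1/\log n$. For any nonnegative function $\Xi$ of the sample, the seed and the tensors,
$$\mathbb E\,\Xi(T)=\mathbb E[\Xi(T')\Lambda],\qquad \Lambda=\exp\big(\langle\mu,\xi\rangle-|\mu|^2/2\big).$$
Moreover, $\mathbb P(\Lambda<1/2)\le e^{-c\log^2n}$.

Let $\mathcal G$ be the intersection of $\mathcal A$, (G1)–(G4) and $\{\Lambda\ge1/2\}$. Then $\mathbb P(\mathcal G^c)=O(n^{-\beta-1})=o(b)$. If $\Xi(T)+\Xi(T')\ge1$ on an event $E\subseteq\mathcal G$, it follows that
$$\mathbb P(E)\le\mathbb E\,\Xi(T)+2\,\mathbb E[\Xi(T')\Lambda]=3\,\mathbb E\,\Xi(T). \tag{S.12}$$

**Decisions.** Take $E=\mathcal G\cap\{0<Z\le b/(2C_1)\}$. Applying Lemma S.2 for each fixed $T\in\mathcal M$ gives $\mathbb P(E)\ge cb$. On $E$, Lemma S.3 gives $-2C_1b\le Z'<0$ and $\gamma'>0$. The exact test thus rejects for $h_T$ and accepts for $h_{T'}$, while the algorithm gives the same answer for both.

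Let $\Xi$ indicate that $\mathcal M$ and $\mathcal A$ hold, $|Z|\le2C_1b$, and the algorithm disagrees with the exact test. By (S.12), $\mathbb E\,\Xi\ge cb$. The upper band bound gives $\mathbb E[\Xi\mid T]\le Cb$. Consequently, for some $c'>0$,
$$\mathbb P_T\big(\mathcal M,\ \operatorname{err}_n(h_0+g_T)\ge c'b\big)\ge c'. \tag{S.13}$$

**Values.** Take $E=\mathcal G\cap\{1/L\le\gamma\le L\}$, which has probability at least $2/5-o(1)$. On $E$,
$$nR_n-nR_n'=\gamma^2-\gamma'^2\ge b/(C_1L)>2n^{-a}.$$
Let $\Xi$ indicate that $\mathcal M$ holds and $|\hat S_n-nR_n|>n^{-a}$. By (S.12), $\mathbb E\,\Xi\ge1/8$. Hence
$$\mathbb P_T\Big(\mathcal M,\ \mathbb P\big(|\hat S_n-nR_n|>n^{-a}\,\big|\,T\big)\ge\tfrac1{10}\Big)\ge\tfrac1{40}. \tag{S.14}$$
Both (S.13) and (S.14) are uniform over the admissible $h_0$.

### S3.7 Combining steps

Taking $h_0(x)=x_1$ in (S.13), and using $n^ab\to\infty$, proves the first claim in (i).

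For the remaining claims, choose large sample sizes $n_1<n_2<\cdots$ for which the bounds in (S.7) sum to at most $1/8$. Draw independent fields $g_l$ from the construction for $n_l$, each conditioned on its event $\mathcal M$. Then
$$h=x_1+\sum_{l\ge1}g_l\in\mathcal C_{d,s}.$$
Given all fields except $g_l$, the function $h_0=h-g_l$ is admissible. Conditioning on $\mathcal M$ only increases the probabilities in (S.13) and (S.14). So the relevant failure at sample size $n_l$ has probability bounded away from zero, uniformly in $l$.

By the reverse Fatou lemma, with positive probability this failure occurs for infinitely many $l$. Any such realization of $h$ proves the corresponding claim in (i) or (ii). ∎

## S4 Proof of Theorem 3.1

The number $d_0$ does not depend on $\eta$. Theorem 3.2(i) therefore gives $\liminf_nN_p(n,a)/n\ge k$.

Conversely, run the sampled $k$-pass test with $\ell=9/16$, $m=\lceil n/\log n\rceil$ and $\vartheta=\beta_k\log n$. On $\mathcal A$ we have $\delta\asymp1/n$. By (2) and (S.3), except with probability $O(n^{-\beta_k})$, disagreement implies
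$$\big|\,|\gamma|-\sqrt{\hat z}\,\big|\le Cn^{-\beta_k}\log n .$$
Lemma S.2 and the symmetry under negation of the sample give
$$\sup_{h\in\mathcal C_{d,s}}\operatorname{err}_n(h)=O(n^{-\beta_k}\log n)=o(n^{-a}).$$
The test uses at most $kn+\lceil n/\log n\rceil$ calls. ∎
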